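# Sharp Limits of Multivariate Sensitivity Analysis Under Confounding Heterogeneity When Outcome Signs Are Independent

Claude

*Autonomous unpublished manuscript*

## Abstract

A sensitivity analysis asks how strong unmeasured confounding must be to explain an association. For matched pairs with $K$ outcomes, Frazier, Heng and Zhou (2026) model either one common confounder or $K$ outcome-specific confounders. Their logistic coefficients are the same in all pairs, and the outcomes are independent given the confounders. For linear statistics they find the same design sensitivity boundary in both models. We determine how far this boundary can be improved by any test based on the pair differences. We fix $K\ge2$ and read the sensitivity parameters as upper bounds. Under our alternatives, the signs of the treated-minus-control differences are independent given their magnitudes, with constant odds strictly between one and the outcome-related parameters. With fewer than $K$ confounders, the design sensitivity is infinite: consistent testing from $I$ pairs is possible exactly when the treatment-related parameter is $o(\sqrt I)$. For one confounder we find the exact limiting power envelope, and a test that attains it without knowing the alternative. With $K$ or more confounders, the best design sensitivity is the product of the $K$ univariate design sensitivities, whereas nonnegative linear combinations reach at most their maximum. The proofs use two Cornfield-type inequalities on the dependence that a small number of confounders must create.

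## 1 Introduction

Matching removes differences in measured covariates, but an association can still be produced by covariates that were not measured. Rosenbaum's sensitivity analysis lets the odds of treatment within a pair differ by a factor of at most $\Gamma$ and asks whether the hypothesis of no effect is still rejected (Rosenbaum, 2002). The value of $\Gamma$ at which a test stops being consistent is its design sensitivity (Rosenbaum, 2004). Below that value, tests are compared by their Bahadur-Rosenbaum slopes (Rosenbaum, 2015). With several outcomes, the leading methods combine outcome-specific statistics linearly (Fogarty and Small, 2016; Rosenbaum, 2016; Cohen et al., 2020; Bekerman et al., 2026).

Frazier, Heng and Zhou (2026), hereafter FHZ, extend the two-parameter model of Rosenbaum and Silber (2009) to describe how confounding is spread over $K$ outcomes. In their Type-II framework, one confounder affects treatment with strength $\Lambda$ and outcome $k$ with strength $\Delta_k$. In their Type-I framework, each outcome has its own confounder, whose treatment-related strength is $\Lambda_k$.

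FHZ derive design sensitivities and slopes for nonnegative linear combinations of signed scores. The two frameworks give identical answers when $\Lambda=\prod_k\Lambda_k$. This leaves a question: *how much confounding can the best possible test withstand, and does the answer depend on the number of confounders?*

We answer it in a model with $r$ confounders that contains both frameworks and keeps FHZ's conditional independence assumption. The optimality results concern alternatives in which the $K$ outcome signs are independent given their magnitudes, with constant odds $\theta_k\in(1,\Delta_k)$. There are three contributions.

First, we prove two inequalities in the spirit of Cornfield et al. (1959). If fewer than $K$ confounders explain $K$ associations, they must create dependence among the outcome signs of order at least $1/\Lambda$. For one confounder the inequality is exact. Neither inequality restricts the distribution of the confounders or involves the $\Delta_k$.

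Second, we find the power envelope of the Type-II framework. When $\Lambda/\sqrt I\to c$, no asymptotically valid test has limiting power above $\Phi(\sigma/c-z_\alpha)$, for an explicit constant $\sigma>0$. One closed-form test attains this bound against every alternative in our class. The optimal Bahadur-Rosenbaum slope is asymptotic to $\sigma^2/\Lambda^2$.

Third, we show that there is a sharp threshold at $r=K$. For every $r<K$, consistency is possible if and only if $\Lambda=o(\sqrt I)$. For $r\ge K$, it is possible at a fixed $\Lambda$ if and only if $\Lambda<\prod_kL_k$, where $L_k$ is the design sensitivity of outcome $k$ alone. The obstruction is a Type-I model that reproduces the alternative exactly. For the same alternatives, FHZ's boundary is at most $\max_kL_k$ in both frameworks.

Section 2 gives the model and earlier work. Section 3 states the inequalities, Section 4 turns them into tests, and Section 5 establishes optimality. Section 6 gives numerical examples and Section 7 concludes. Proofs are in the appendices.

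## 2 Notation and Background

### 2.1 Matched Pairs with Multiple Outcomes

There are $I$ pairs and a fixed number $K\ge2$ of outcomes. Let $V_i=1$ if the first unit in pair $i$ is treated and $V_i=-1$ otherwise. Let $Y_{ik}$ be the first-minus-second difference in outcome $k$, and put $S_{ik}=\operatorname{sign}(V_iY_{ik})$. The null hypothesis $\mathbf H_0$ says that treatment changes no outcome of any unit. A *test* is any function of all the $V_i$ and $Y_{ik}$ with values in $[0,1]$. We fix $\alpha\in(0,1/2)$ and write $z_\alpha=\Phi^{-1}(1-\alpha)$.

Let $\mathcal A$ be the array of magnitudes $|Y_{ik}|$. To allow ties, let $J_i=\{k:Y_{ik}\ne0\}$, a subset of $[K]=\{1,\dots,K\}$. *Stratum* $J$ consists of the $I_J$ pairs with $J_i=J$. Write $\widehat P_J$ for the empirical law of $(S_{ik})_{k\in J}$ in that stratum. Without ties, the only stratum is $[K]$.

For $m\in(-1,1)^J$, let $Q_m$ be the law of independent signs with means $m_k$, and define

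$$
\theta_k=\frac{1+m_k}{1-m_k},\qquad \chi_k=\frac{(\theta_k-1)^2}{\theta_k},\qquad \sigma_J^2=\prod_{k\in J}(1+\chi_k)-1-\sum_{k\in J}\chi_k. \tag{1}
$$

### 2.2 A Sensitivity Model with $r$ Confounders

Unit $j$ of pair $i$ has unmeasured confounders $u_{ij}\in[0,1]^r$. Put $d_i=u_{i1}-u_{i2}$.

**Definition 1.** The null model $\mathcal M_r(\Lambda,\boldsymbol\Delta)$ holds if $\mathbf H_0$ is true and there are $\lambda,\delta_1,\dots,\delta_K\in\mathbb R^r$, with $\|\lambda\|_1\le\log\Lambda$ and $\|\delta_k\|_1\le\log\Delta_k$, such that the following holds. Given the matching, the confounders and $\mathcal A$, the variables $V_i$ and $\operatorname{sign}(Y_{ik})$, for $i\le I$ and $k\in J_i$, are mutually independent, and

$$
\log\frac{P(V_i=1)}{P(V_i=-1)}=\lambda^Td_i,\qquad \log\frac{P(Y_{ik}>0)}{P(Y_{ik}<0)}=\delta_k^Td_i .
$$

These are the conditional laws on which FHZ base inference; see their Assumptions S2 and S3 and Lemma S2. Their Type-II framework has $r=1$, and their amplification framework also has equal $\delta_k$. Their Type-I framework has $r=K$, with $\delta_k$ supported on coordinate $k$ and $\Lambda=\prod_k\Lambda_k$.

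FHZ set the coefficients equal to the logarithms of the parameters, whereas we treat the parameters as bounds. Our tests are therefore valid in their models. Our impossibility results concern tests that stay valid when confounding is weaker than specified.

The *size* of a test is the supremum of its conditional rejection probability over coefficients, confounders and magnitudes. A test is *valid* if its size is at most $\alpha$. A sequence of tests is *asymptotically valid* if the limit superior of the sizes is at most $\alpha$. Throughout,

$$
a=\frac{\Lambda-1}{\Lambda+1},\qquad p=\frac{\Lambda}{\Lambda+1},\qquad \beta_k=\frac{\Delta_k-1}{\Delta_k+1}.
$$

### 2.3 The Alternative and Existing Results

**Assumption 1 (Independent signs).** The pairs are independent draws from a law $F$. The variable $V_i$ is a fair sign, independent of $(V_iY_{ik})_{k\le K}$. Given the magnitudes, the signs $S_{ik}$, $k\in J_i$, are independent with constant odds $\theta_k\in(1,\Delta_k)$. Finally, $P_F(J_i=[K])>0$.

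Under this assumption, $m_k$, $\chi_k$ and $\sigma_J^2$ are linked to $\theta_k$ by (1), and we put

$$
\sigma^2=E_F(\sigma_{J_i}^2)>0,\qquad L_k=\frac{\beta_k+m_k}{\beta_k-m_k}=\frac{\theta_k\Delta_k-1}{\Delta_k-\theta_k}.
$$

Assumption 1 holds for binary outcomes that are independent given pair-specific baseline risks, when treatment multiplies the odds of outcome $k$ by $\theta_k$. For FHZ's independent normal outcomes it holds, provided $\Delta_k>\theta_k$, once each difference is replaced by its sign. Our tests use only signs, so their guarantees apply to that example. Our impossibility results apply there only to tests based on signs.

FHZ use the statistic $\sum_{i,k}\kappa_kq_{ik}S_{ik}$, with weights $\kappa_k\ge0$ and scores $q_{ik}\ge0$ determined by $\mathcal A$. Write $\phi_k=\kappa_kE_F(q_{ik})$. Under Assumption 1 and their regularity conditions, their Theorem 4 gives the boundary $a\sum_k\beta_k\phi_k=\sum_km_k\phi_k$ in both frameworks. On this boundary $a\le\max_km_k/\beta_k$, that is, $\Lambda\le\max_kL_k$.

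The idea that dependence among outcomes carries information about shared confounding is not ours. Zheng et al. (2023) bound confounding bias by residual covariance in linear factor models. There, uncorrelated residuals allow $r$ factors to load on at most $r$ outcomes, by a rank argument. Zhou et al. (2022) identify effects from three or more conditionally independent outcomes under rank and other conditions. Holland and Rosenbaum (1986) show that one monotone latent variable induces nonnegative association. Our inequalities give a positive lower bound on the dependence in terms of $\Lambda$, which is what a sensitivity analysis needs.

Infinite design sensitivity is also known for a single outcome whose sign odds are unbounded in the tails (Howard and Pimentel, 2021). Assumption 1 excludes that mechanism.

## 3 Cornfield-Type Inequalities for Shared Confounding

Under the null model, let $\overline P_J$ be the conditional expectation of $\widehat P_J$. This is the average law of the signs in a nonempty stratum.

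### 3.1 One Confounder

Suppose that $\lambda=\log\Lambda>0$, $|d_i|=1$ and $\tanh(\delta_k/2)=m_k/a$. The model allows this when $|m_k|\le a\beta_k$. The signs then have mean $m$ and law

$$
P_{\Lambda,m}=p\,Q_{m/a}+(1-p)\,Q_{-m/a}. \tag{2}
$$

The second component comes from pairs in which the unit with the lower confounder value was treated. In those pairs all outcomes tend to reverse together. We show that no other null configuration with the same means creates less dependence, measured as follows.

For a law $P$ on $\{-1,1\}^J$ with mean $m=\sum_ssP(s)$, define

$$
g_m(x)=\prod_{k\in J}(1+m_k^2-2m_kx_k),\qquad
\Psi_\Lambda(P)=p\,g_m(m/a)+(1-p)\,g_m(-m/a)-\sum_sP(s)g_m(s).
$$

At a sign vector, $g_m(s)=\prod_k(s_k-m_k)^2$.

**Theorem 1 (Exact Inequality for One Confounder).** *Let $\Lambda>1$ and $|J|\ge2$. Under $\mathcal M_1(\Lambda,\boldsymbol\Delta)$ we have $\Psi_\Lambda(\overline P_J)\le0$, with equality for every law (2). Consequently, with $\theta_k$ and $\sigma_J^2$ computed from the mean of $\overline P_J$,*

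$$
E_{\overline P_J}\Big(\prod_{k\in J}\theta_k^{-S_k}\Big)-1\ \ge\ \frac{\Lambda}{(\Lambda-1)^2}\,\sigma_J^2 . \tag{3}
$$

The left side of (3) is zero for independent signs. For two outcomes with positive means, (3) says that $\operatorname{Cov}(S_1,S_2)\ge4m_1m_2\Lambda/(\Lambda-1)^2$.

**Remark 1.** If all $\delta_k\ge0$, Theorem 1 remains true when the outcome signs within a pair are conditionally associated, meaning that increasing functions of them have nonnegative covariance. They must still be conditionally independent of $V_i$. Thus positive residual dependence does not invalidate Test 1 below.

### 3.2 Fewer Confounders than Outcomes

With several confounders the outcomes need not move together, and the proof of Theorem 1 no longer applies. Some dependence is still unavoidable.

**Theorem 2 (Inequality for Several Confounders).** *Suppose that $\mathcal M_r(\Lambda,\boldsymbol\Delta)$ holds and $|J|>r$. Let $m\in(-1,1)^J$ and $\varepsilon\ge0$ satisfy $|\log\{\overline P_J(s)/Q_m(s)\}|\le\varepsilon$ for all $s$. Put $\ell=\min_{k\in J}|\log\theta_k|$, with $\theta_k$ as in (1). Then*

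$$
\Lambda\,(e^{3\varepsilon}-1)\ \ge\ \cosh\{(\ell-3\varepsilon)_+\}-1 . \tag{4}
$$

The constants do not depend on $r$ or $K$. At $\varepsilon=0$, the theorem shows that $K$ independent signs, all with nonzero means, cannot be explained in this model by fewer than $K$ confounders of any finite strength.

## 4 Statistical Validity of the Proposed Tests

**Test 1 (one confounder).** The function $\Psi_\Lambda$ is a polynomial in the cell probabilities. Let $\dot\Psi_\Lambda(P;s)=\partial\Psi_\Lambda(P)/\partial P(s)$ and $v_\Lambda(P)=\operatorname{Var}_P\{\dot\Psi_\Lambda(P;S)\}$. Put $\widehat\pi_k=I^{-1}\sum_i|S_{ik}|$ and $\widehat\mu_k=I^{-1}\sum_iS_{ik}$, and weight the strata by

$$
\widehat w_J=\prod_{k\in J}\widehat\pi_k^2\prod_{k\notin J}(\widehat\pi_k^2-\widehat\mu_k^2)\in[0,1].
$$

Choose constants $\eta_I>0$ with $\eta_I\to0$ and $\sqrt I\,\eta_I\to\infty$. Reject if

$$
D_\Lambda=\frac{I^{-1/2}\sum_J\widehat w_JI_J\Psi_\Lambda(\widehat P_J)}{\big\{I^{-1}\sum_J\widehat w_J^2I_Jv_\Lambda(\widehat P_J)+\eta_I\big\}^{1/2}}\ \ge\ z_\alpha .
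$$

The sums run over nonempty strata with $|J|\ge2$. Without ties there is one term, with weight one.

**Test 2 (fewer than $K$ confounders).** Write $n=I_{[K]}$, $\widehat P=\widehat P_{[K]}$ and $\zeta=(\alpha n)^{-1/2}$. Do not reject if $n=0$ or $\min_s\widehat P(s)\le\zeta$. Otherwise let $\widehat m$ be the mean of $\widehat P$, compute $\widehat\ell$ from $\widehat m$, and set

$$
\widehat\varepsilon=\max_{s,\pm}\Big|\log\frac{\widehat P(s)\pm\zeta}{Q_{\widehat m}(s)}\Big| .
$$

Reject if (4) fails at $(\widehat\ell,\widehat\varepsilon)$.

**Test 3 (any number of confounders).** Put

$$
U_i=\mathbb I\{J_i=[K]\}\Big\{\prod_k(\beta_k+S_{ik})-\Lambda\prod_k(\beta_k-S_{ik})\Big\},
$$

and reject if $\sum_iU_i>2^K(1+\Lambda)\sqrt{I/\alpha}$. As all $\Delta_k\to\infty$, only pairs whose signs all agree contribute, much as in the coherent tests of Rosenbaum (1994).

**Theorem 3 (Type I Error Control).**

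*(a) Test 1 is asymptotically valid for $\mathcal M_1(\Lambda_I,\boldsymbol\Delta)$ along every sequence with $\inf_I\Lambda_I>1$.*

*(b) Test 2 is valid for $\mathcal M_r(\Lambda,\boldsymbol\Delta)$ at every sample size if $r<K$.*

*(c) Test 3 is valid for $\mathcal M_r(\Lambda,\boldsymbol\Delta)$ at every sample size and every $r$, even if the coefficients vary between pairs.*

Tests 1 and 2 do not use $\boldsymbol\Delta$, so they need no bound on the outcome-related strengths.

## 5 Optimal Consistency and Efficiency

### 5.1 The Power Envelope for One Confounder

**Theorem 4 (Power Envelope).** *Suppose that Assumption 1 holds, $\inf_I\Lambda_I>1$ and $\Lambda_I/\sqrt I\to c\in[0,\infty]$.*

*(a) For any $r\ge1$, every sequence of tests that is asymptotically valid for $\mathcal M_r(\Lambda_I,\boldsymbol\Delta)$ has power with limit superior at most $\Phi(\sigma/c-z_\alpha)$.*

*(b) The power of Test 1 converges to $\Phi(\sigma/c-z_\alpha)$.*

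*The limit is read as $1$ when $c=0$ and as $\alpha$ when $c=\infty$.*

In particular, Test 1 is consistent at every fixed $\Lambda>1$ in the Type-II and amplification frameworks.

FHZ find that, for linear statistics, the amplification framework generally reports less robustness than the classic $\Gamma$ framework. For optimal tests under Assumption 1 the comparison reverses. Under $F$, the odds that $V_i=1$ given the outcome differences are $\prod_k\theta_k^{\operatorname{sign}(Y_{ik})}$. Hence $F$ is itself a null law of the classic framework once $\Gamma\ge\prod_k\theta_k$.

### 5.2 The Threshold in the Number of Confounders

**Theorem 5 (Optimal Design Sensitivity).** *Suppose that Assumption 1 holds.*

*(a) Let $r<K$. A consistent sequence of tests valid for $\mathcal M_r(\Lambda_I,\boldsymbol\Delta)$ exists if and only if $\Lambda_I=o(\sqrt I)$. In that case Test 2 is consistent.*

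*(b) Let $r\ge K$ and fix $\Lambda$. If $\Lambda<\prod_kL_k$, Test 3 is consistent. If $\Lambda\ge\prod_kL_k$, the power of every test is at most its size, for every $I$. The latter conclusion already holds when size is computed only over FHZ's Type-I model with parameters $(L_1,\dots,L_K)$ and $\boldsymbol\Delta$.*

Suppose that all $\theta_k=\theta$ and $\Delta_k\to\infty$. FHZ's Lemma 2 gives an infimum treatment sensitivity of $\theta^{1/K}$ for each Type-I confounder, which suggests that many weak confounders can overturn a conclusion. Against Test 3, the geometric mean of the $\Lambda_k$ must reach $\theta$, and this is sharp.

Part (a) depends on the coefficients being common to all pairs, as they are in FHZ. That assumption cannot be dropped.

**Proposition 1 (Pair-Specific Coefficients).** *Suppose that Assumption 1 holds. Enlarge $\mathcal M_1(\Lambda,\boldsymbol\Delta)$ to allow coefficients $\delta_{ik}\in[0,\log\Delta_k]$ that depend on the pair. A consistent valid test then exists at a fixed $\Lambda$ if and only if $\Lambda<\prod_kL_k$.*

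### 5.3 The Optimal Bahadur-Rosenbaum Slope

A $p$-value $\mathsf p_I$ is valid if the test $\mathbb I\{\mathsf p_I\le t\}$ has size at most $t$ for every $t$. Let $b_r^*(\Lambda)$ be the supremum of those $b\ge0$ for which some $p$-values valid for $\mathcal M_r(\Lambda,\boldsymbol\Delta)$ satisfy $P_F(\mathsf p_I\le e^{-Ib/2})\to1$.

**Theorem 6 (Optimal Slope).** *Suppose that Assumption 1 holds. As $\Lambda\to\infty$, we have $\Lambda^2b_1^*(\Lambda)\to\sigma^2$, and for $1<r<K$,*

$$
0<\liminf\Lambda^2b_r^*(\Lambda)\le\limsup\Lambda^2b_r^*(\Lambda)\le\sigma^2 .
$$

*For $r\ge K$, we have $b_r^*(\Lambda)=0$ whenever $\Lambda\ge\prod_kL_k$.*

### 5.4 Dependent Signs

The tests remain informative beyond Assumption 1, although we claim no optimality there.

**Proposition 2 (Consistency Under Dependence).** *Suppose that there are no ties and the sign vectors are independent draws from a law $P$ with full support and mean $m$. Fix $\Lambda>1$. Test 1 is consistent if $P$ violates (3). Test 2 is consistent if (4) fails with $\varepsilon=\max_s|\log\{P(s)/Q_m(s)\}|$.*

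Thus, when $\ell$ is bounded away from zero and $\varepsilon$ is small, the design sensitivity for $r<K$ is at least of order $1/\varepsilon$. For $K=2$ and $r=1$, it is infinite whenever the two signs have positive means and nonpositive covariance.

## 6 Numerical Examples

The numbers below are evaluations of the large-sample formulas. They are not simulations.

### 6.1 Binary Outcomes

Take $K$ independent binary outcomes with risk $1/2$ under control and $3/4$ under treatment, and set $\Delta_k=10$. Then $\theta_k=3$, $L_k=29/7$ and $\sigma^2=(5/3)^K-1-2K/3$.

| $K$ | Design sensitivity of linear statistics | Optimal design sensitivity, $r\ge K$ | Largest $\Lambda$ with 80% power, $r=1$ |
|---|---|---|---|
| 2 | 4.14 | 17.2 | $0.27\sqrt I$ |
| 3 | 4.14 | 71.1 | $0.51\sqrt I$ |
| 5 | 4.14 | 1220 | $1.17\sqrt I$ |

*Table 1: Limits on $\Lambda$. The last column is asymptotic and uses $\alpha=0.05$.*

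### 6.2 Normal Outcomes

FHZ consider two normal differences with unit variances, correlation $\rho\in\{-0.5,0,0.5\}$, and means $(0.25,0.25)$ or $(0.1,0.5)$. With $\boldsymbol\Delta$ unrestricted, their largest design sensitivities in $\Lambda$ are $1.87$ and $3.53$, whatever the value of $\rho$.

By Proposition 2, Test 1 has infinite design sensitivity in both cases when $\rho=-0.5$ or $\rho=0$. When $\rho=0.5$, it is consistent for $a^2<m_1m_2/E(S_1S_2)$, that is, for $\Lambda$ below about $1.99$ and $1.89$ respectively. So with substantial positive correlation a linear statistic can be the better choice.

## 7 Conclusion and Discussion

For independent outcome signs, the Type-I and Type-II frameworks behave very differently once all tests are allowed. Fewer than $K$ confounders can be refuted at every strength $\Lambda=o(\sqrt I)$, while $K$ confounders reproduce the data exactly at $\Lambda=\prod_kL_k$.

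The results also measure how much an investigator assumes by adopting the Type-II framework. A rejection is evidence against the conjunction of no effect and the sensitivity model. It may reflect a second confounder, coefficients that vary between pairs, or negative residual dependence, so these possibilities need subject-matter scrutiny.

We have not found the exact power envelope for $1<r<K$. The optimal Type-I boundary for each separate allocation $(\Lambda_1,\dots,\Lambda_K)$ also remains open, as does the optimal boundary for dependent signs.

## Appendix A. A Supplementary Lemma

Fix $J$ with $|J|\ge2$ and $m\in(-1,1)^J$. Put

$$
\gamma_J=\prod_{k\in J}(1-m_k^2),\qquad h(s)=\prod_{k\in J}\theta_k^{-s_k}-1-\sum_{k\in J}(\theta_k^{-s_k}-1).
$$

For pair $i$, the notation $h(S_i)$ uses $J=J_i$. It equals zero when $|J_i|\le1$.

**Lemma S1 (Expansions at Independence).**

*(a) For every law $P$ with mean $m$ and every $\Lambda>1$,*

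$$
\frac{\Psi_\Lambda(P)}{\gamma_J}=1-E_P\prod_{k\in J}\theta_k^{-S_k}+\sum_{B\subseteq J,\ |B|\ge2}f_{|B|}(\Lambda)\prod_{k\in B}\chi_k,\qquad f_j(\Lambda)=\frac{\Lambda^j+(-1)^j\Lambda}{(\Lambda+1)(\Lambda-1)^j}.
$$

*Moreover, $f_j(\Lambda)\ge\Lambda/(\Lambda-1)^2$ for $j\ge2$. Hence $\Lambda\Psi_\Lambda(Q_m)\ge\gamma_J\sigma_J^2$, and $\Lambda\Psi_\Lambda(Q_m)\to\gamma_J\sigma_J^2$ as $\Lambda\to\infty$.*

*(b) Under $Q_m$, the variable $h(S)$ has mean zero and variance $\sigma_J^2$.*

*(c) As $\Lambda\to\infty$, we have $P_{\Lambda,m}(s)/Q_m(s)=1+h(s)/\Lambda+O(\Lambda^{-2})$.*

*(d) As $\Lambda\to\infty$, $\dot\Psi_\Lambda(Q_m;s)$ converges to $-\gamma_Jh(s)$ plus a constant that does not depend on $s$.*

*Proof.* For $s_k=\pm1$,

$$
\theta_k^{-s_k}=\frac{1+m_k^2-2m_ks_k}{1-m_k^2}=1-\frac{2m_ks_k}{1+m_ks_k}. \tag{5}
$$

Under $Q_m$ these $|J|$ variables are independent, with mean one and variances $4m_k^2/(1-m_k^2)=\chi_k$.

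(a) By (5), $g_m(s)=\gamma_J\prod_k\theta_k^{-s_k}$. Substitution gives

$$
g_m(m/a)=\gamma_J\prod_k\Big(1-\frac{\chi_k}{\Lambda-1}\Big),\qquad g_m(-m/a)=\gamma_J\prod_k\Big(1+\frac{\Lambda\chi_k}{\Lambda-1}\Big).
$$

Expanding the products proves the identity, because $f_0=1$ and $f_1=0$. Next, $f_2=\Lambda/(\Lambda-1)^2$. For $j\ge3$, the bound on $f_j$ follows from

$$
\Lambda^{j-1}-1\ge\Lambda^{j-3}(\Lambda^2-1)\ge(\Lambda+1)(\Lambda-1)^{j-2}.
$$

The last two claims follow because $\sigma_J^2=\sum_{|B|\ge2}\prod_{k\in B}\chi_k$ and $\Lambda f_j(\Lambda)\to1$.

(b) We have $h=\sum_{|B|\ge2}\prod_{k\in B}(\theta_k^{-s_k}-1)$. The terms are centered and orthogonal, with variances $\prod_{k\in B}\chi_k$.

(c) Since $1/a=1+2/\Lambda+O(\Lambda^{-2})$, equation (5) gives

$$
\frac{Q_{m/a}(s)}{Q_m(s)}=1-\frac1\Lambda\sum_k(\theta_k^{-s_k}-1)+O(\Lambda^{-2}),\qquad \frac{Q_{-m/a}(s)}{Q_m(s)}=\prod_k\theta_k^{-s_k}+O(\Lambda^{-1}).
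$$

Combine these using $1-p=1/\Lambda+O(\Lambda^{-2})$.

(d) The coefficients of $\Psi_\Lambda$ converge to those of the polynomial $g_m(m)-\sum_sP(s)g_m(s)$. Each $g_{m'}$ is affine in every coordinate, so $g_{m'}(m)-\sum_sQ_m(s)g_{m'}(s)=0$ for all $m'$. The dependence on $P$ through the subscript therefore contributes nothing to the derivative at $Q_m$. The limiting derivative is

$$
\sum_ks_k\frac{\partial g_m}{\partial x_k}(m)-g_m(s)=-\gamma_J\sum_k\frac{2m_ks_k}{1-m_k^2}-\gamma_J\prod_k\theta_k^{-s_k}.
$$

By (5), this differs from $-\gamma_Jh(s)$ by a constant. ∎

## Appendix B. Proofs of Main Theoretical Results

### B.1 Theorem 1

Negating all the $d_i$ and all the coefficients leaves the model unchanged, so we may take $\lambda\ge0$. Reversing outcome $k$ negates $S_k$, $m_k$ and $\delta_k$ and leaves $\Psi_\Lambda$ unchanged. So we may also take every $\delta_k\ge0$.

Draw $i$ uniformly from stratum $J$, so that its sign vector $S$ has law $\overline P_J$. Put $X=|d_i|$. Let $\xi=V_i$ if $d_i\ge0$ and $\xi=-V_i$ otherwise. Then $P(\xi=1\mid i)\in[1/2,p]$. Given $(i,\xi)$, the $S_k$ are independent with means $\xi b_k(X)$, where $b_k(X)=\tanh(\delta_kX/2)$. Writing $\overline b_k=E\,b_k(X)$, we obtain

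$$
0\le m_k/a\le\overline b_k\le1 .
$$

Let $t_k=2m_k/(1+m_k^2)\in[0,1]$ and $H(x)=\prod_k(1-t_kx_k)+\sum_kt_kx_k$. Since $2p-1=a$, the added linear terms cancel in the identity

$$
\frac{\Psi_\Lambda(\overline P_J)}{\prod_k(1+m_k^2)}=pH(m/a)+(1-p)H(-m/a)-E\,H(S).
$$

We use three facts.

1. For $x\in[0,1]^J$, we have $H(-x)\ge H(x)$. The difference is twice the sum of $\prod_{k\in B}t_kx_k$ over sets $B$ of odd size at least three.
2. For either choice of sign, $E\,H\{\pm b(X)\}\ge H(\pm\overline b)$. The factors $1\mp t_kb_k(X)$ are nonnegative and monotone in $X$ in the same direction. Repeated use of Chebyshev's covariance inequality shows that the mean of their product is at least the product of their means.
3. Both $H(x)$ and $H(-x)$ are nondecreasing in each coordinate on $[0,1]^J$. Their derivatives in $x_k$ are $t_k\{1-\prod_{l\ne k}(1-t_lx_l)\}$ and $t_k\{\prod_{l\ne k}(1+t_lx_l)-1\}$.

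Conditional independence, followed by these facts in order, gives

$$
\begin{aligned}
E\,H(S)=E\,H\{\xi b(X)\}&\ge p\,E\,H\{b(X)\}+(1-p)\,E\,H\{-b(X)\}\\
&\ge pH(\overline b)+(1-p)H(-\overline b)\\
&\ge pH(m/a)+(1-p)H(-m/a).
\end{aligned}
$$

Thus $\Psi_\Lambda(\overline P_J)\le0$. Equality holds for (2) because $g_m$ is affine in every coordinate. Lemma S1(a) then gives (3).

In the setting of Remark 1, take $\xi=V_i\operatorname{sign}(\lambda d_i)$ when $\lambda d_i\ne0$, and reverse all outcomes if $\lambda<0$. Given $(i,\xi)$, the $S_k$ are associated, since negating every coordinate preserves association. The factors $1-t_kS_k$ are nonnegative and nonincreasing. The first equality in the last display therefore becomes $\ge$, and the rest is unchanged. ∎

### B.2 Theorem 2

We write the cell probabilities as values of a moment generating function, as in the Dutch identity of Holland (1990).

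Draw $i$ uniformly from stratum $J$, and let $\nu$ be the law of $x=(V_i\delta_k^Td_i/2)_{k\in J}$. Its support is finite and lies in a subspace of dimension at most $r$. Since $|\lambda^Td_i|\le\log\Lambda$, we have $\nu(-x)\ge\nu(x)/\Lambda$. Define

$$
\omega(x)=\frac{\nu(x)}{\prod_k2\cosh x_k},\qquad M(t)=\sum_x\omega(x)e^{t^Tx},\quad t\in\mathbb R^J .
$$

Then $\omega(-x)\ge\omega(x)/\Lambda$, and $M(s)=\overline P_J(s)$ at each vertex $s$ of the cube $[-1,1]^J$.

Write $Q_m(s)=Ce^{s^Ty}$, where $y_k=\frac12\log\theta_k$, and put $R(t)=M(t)e^{-t^Ty}/C$. The function $R$ is convex and lies in $[e^{-\varepsilon},e^{\varepsilon}]$ at the vertices. Hence $R\le e^\varepsilon$ on the whole cube.

*Step 1: a direction along which $M$ is constant.* Because $r<|J|$, some vector $z$ is orthogonal to the support of $\nu$ and satisfies $\max_k|z_k|=|z_j|=1$ for an index $j$. Then $M(t+cz)=M(t)$ for every real $c$. Choose a vertex $s$ with $s_kz_k=|z_k|$ for all $k$. Replacing $(z,s)$ by $(-z,-s)$ if necessary, assume $M(s)\ge M(-s)$.

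The points $\pm(s-2z)$ lie in the cube, and $R\{\pm(s-2z)\}=R(\pm s)e^{\pm2z^Ty}$. It follows that $|z^Ty|\le\varepsilon$.

*Step 2: two posterior laws concentrate near $y_j$.* Let $\nu_\pm(x)=\omega(x)e^{\pm s^Tx}/M(\pm s)$, with expectations $E_\pm$. Let $e_j$ be the $j$th unit vector and $\tau\in\{-1,1\}$. Since $s_j-z_j=0$, the points $\pm(s-z)+\tau e_j$ lie in the cube. Therefore

$$
E_\pm\,e^{\tau(x_j-y_j)}=\frac{M\{\pm(s-z)+\tau e_j\}}{M(\pm s)}e^{-\tau y_j}=\frac{R\{\pm(s-z)+\tau e_j\}}{R(\pm s)}e^{\mp z^Ty}\le e^{3\varepsilon}.
$$

Jensen's inequality gives $|E_+x_j-y_j|\le3\varepsilon$. Averaging over $\tau$ gives $E_-\{\cosh(x_j-y_j)-1\}\le e^{3\varepsilon}-1$.

*Step 3: reflection.* Since $M(s)\ge M(-s)$, we have $\nu_-(-x)\ge\nu_+(x)/\Lambda$. The function $\cosh-1$ is nonnegative, even and convex, so

$$
\Lambda(e^{3\varepsilon}-1)\ge E_+\{\cosh(x_j+y_j)-1\}\ge\cosh(E_+x_j+y_j)-1 .
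$$

Finally, $|E_+x_j+y_j|\ge(2|y_j|-3\varepsilon)_+\ge(\ell-3\varepsilon)_+$. ∎

### B.3 Theorem 3

All probabilities are conditional, as in Definition 1. Independence across pairs gives

$$
E\|\widehat P_J-\overline P_J\|_2^2\le1/I_J . \tag{6}
$$

(a) It suffices to bound the rejection probability along an arbitrary sequence of null configurations. The coefficients of $\Psi_{\Lambda_I}$ are bounded because $\inf_I\Lambda_I>1$. Taylor's theorem and (6) give

$$
I_J\Psi_{\Lambda_I}(\widehat P_J)=I_J\Psi_{\Lambda_I}(\overline P_J)+N_J+O_P(1), \tag{7}
$$

where

$$
N_J=\sum_{i:J_i=J}\big\{\dot\Psi_{\Lambda_I}(\overline P_J;S_i)-E\,\dot\Psi_{\Lambda_I}(\overline P_J;S_i)\big\}.
$$

The summands are bounded and independent. By the law of total variance, $\operatorname{Var}(N_J)\le I_Jv_{\Lambda_I}(\overline P_J)$.

Let $w_J$ be $\widehat w_J$ with each $\widehat\mu_k$ replaced by its expectation. It is nonrandom because $\widehat\pi_k$ is determined by $\mathcal A$, and $\widehat w_J-w_J=O_P(I^{-1/2})$. By Theorem 1 and (7), the numerator of $D_{\Lambda_I}$ is at most $I^{-1/2}\sum_Jw_JN_J+O_P(I^{-1/2})$. By (6), the squared denominator equals $s_I^2+O_P(I^{-1/2})$, where

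$$
s_I^2=I^{-1}\sum_Jw_J^2I_Jv_{\Lambda_I}(\overline P_J)+\eta_I .
$$

Since $\sqrt I\,\eta_I\to\infty$,

$$
D_{\Lambda_I}\le\Xi_I+o_P(1),\qquad \Xi_I=\frac{\sum_Jw_JN_J}{\sqrt I\,s_I}.
$$

The variable $\Xi_I$ has variance at most one. It is a sum of independent centered terms that are uniformly $O\{(I\eta_I)^{-1/2}\}=o(1)$. Along any subsequence on which its variance converges, Lindeberg's theorem gives a centered normal limit, possibly degenerate, with variance at most one. As $z_\alpha>0$, we conclude that $\limsup P(D_{\Lambda_I}\ge z_\alpha)\le\alpha$.

(b) By (6) and Markov's inequality, $\max_s|\widehat P(s)-\overline P_{[K]}(s)|\le\zeta$ with probability at least $1-\alpha$. On this event, whenever $\widehat\varepsilon$ is defined, $(\widehat m,\widehat\varepsilon)$ satisfies the hypothesis of Theorem 2. So (4) holds and the test does not reject.

(c) Consider a pair without ties. Put $b_k=\tanh(\delta_k^Td_i/2)\in[-\beta_k,\beta_k]$, $\Pi_\pm=\prod_k(\beta_k\pm b_k)\ge0$ and $q=P(V_i=1)$. Then

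$$
E\,U_i=\{q-\Lambda(1-q)\}\Pi_++\{(1-q)-\Lambda q\}\Pi_-\le0 .
$$

The $U_i$ are independent and $|U_i|\le2^K(1+\Lambda)$, so Chebyshev's inequality bounds the size by $\alpha$. The argument does not compare coefficients across pairs. ∎

### B.4 Theorem 4

Write $Q_J$ for the law of the signs in stratum $J$ under $F$.

(a) We may assume $c>0$, so $\Lambda=\Lambda_I\to\infty$. Since $m_k<\beta_k$, eventually $m_k\le a\beta_k$ for every $k$.

Define a null law $F_\Lambda$ for one pair as follows. Draw the magnitudes as under $F$, and independently draw a fair sign $d_i$. Take $\lambda=\log\Lambda$ and $\tanh(\delta_k/2)=m_k/a$, with zero coefficients on any further confounders. Then $V_i$ is fair and independent of $V_id_i$, and hence of the treated-minus-control differences. Given the magnitudes, the nonzero signs have law (2). Averaging over confounders and magnitudes shows that a test rejects under $F_\Lambda^I$ with probability at most its size.

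By Lemma S1(b) and (c), $dF_\Lambda/dF=1+h_\Lambda/\Lambda$, where $E_Fh_\Lambda=0$, $h_\Lambda\to h$ uniformly, and $E_Fh^2=\sigma^2$. Also $E_{F_\Lambda}h_\Lambda=E_F(h_\Lambda^2)/\Lambda$. The log likelihood ratio for the sample is

$$
\frac1\Lambda\sum_ih_\Lambda(S_i)-\frac1{2\Lambda^2}\sum_ih_\Lambda(S_i)^2+O(I/\Lambda^3).
$$

Suppose $c<\infty$ and put $\varrho=\sigma/c$. By Lindeberg's theorem and the law of large numbers, this expression converges in law to $N(-\varrho^2/2,\varrho^2)$ under $F^I$ and to $N(\varrho^2/2,\varrho^2)$ under $F_\Lambda^I$. The Neyman-Pearson lemma bounds the limiting power by $\Phi(\varrho-z_\alpha)$.

If $c=\infty$, the log likelihood ratio tends to zero in probability. The total variation distance then tends to zero, and the bound is $\alpha$.

(b) Given $\mathcal A$, expansion (7) holds under $F$ with $\overline P_J=Q_J$. Moreover, $I_J/I\to P_F(J_i=J)$ and $\widehat w_J\to w/\gamma_J$ almost surely, where

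$$
w=\prod_{k=1}^KP_F(S_{ik}\ne0)^2(1-m_k^2)>0 .
$$

If $c=0$, Lemma S1(a) shows that the numerator of $D_{\Lambda_I}$ is at least $\{w\sigma^2+o_P(1)\}\sqrt I/\Lambda_I+O_P(1)$, which diverges. The denominator is bounded, so the power tends to one.

If $c>0$, then $\Lambda_I\to\infty$. By Lemma S1(a) and (d), the numerator equals

$$
w\sigma^2/c-wI^{-1/2}\sum_ih(S_i)+o_P(1).
$$

By Lemma S1(b) and (d), the denominator converges in probability to $w\sigma$. Hence $D_{\Lambda_I}$ converges in law to $N(\sigma/c,1)$. ∎

### B.5 Theorem 5

(a) Under Assumption 1, $n/I$ has a positive limit and $\widehat P=Q_m+O_P(I^{-1/2})$. Therefore $\widehat\varepsilon=O_P(I^{-1/2})$ and $\widehat\ell\to\min_k\log\theta_k>0$. If $\Lambda_I=o(\sqrt I)$, the left side of (4) at $(\widehat\ell,\widehat\varepsilon)$ tends to zero, while the right side has a positive limit. So Test 2 is consistent.

Otherwise $\Lambda_I/\sqrt I\to c\in(0,\infty]$ along a subsequence. The proof of Theorem 4(a) bounds the power away from one on that subsequence.

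(b) We have

$$
E_FU_i=P_F(J_i=[K])\Big\{\prod_k(\beta_k+m_k)-\Lambda\prod_k(\beta_k-m_k)\Big\}.
$$

This is positive if $\Lambda<\prod_kL_k$, in which case Test 3 is consistent by the law of large numbers.

For the converse, take the Type-I model with $\lambda=(\log L_1,\dots,\log L_K)$ and $\delta_k=(\log\Delta_k)e_k$. It is contained in $\mathcal M_r(\Lambda,\boldsymbol\Delta)$ when $r\ge K$ and $\Lambda\ge\prod_kL_k$. Draw the magnitudes as under $F$. Independently draw $d_i\in\{-1,1\}^K$ with probability proportional to $\cosh(\lambda^Td_i/2)$. Then

$$
P(V_i=v,\ d_i=d)\ \propto\ \exp(v\lambda^Td/2).
$$

Hence $V_i$ is fair and independent of $W_i=V_id_i$. The coordinates of $W_i$ are independent, with means $(L_k-1)/(L_k+1)=m_k/\beta_k$.

Given $V_i$, $W_i$ and the magnitudes, the nonzero $S_{ik}$ are independent with means $\beta_kW_{ik}$. After averaging over $W_i$, they are independent with means $m_k$. The data therefore have law exactly $F^I$, and power cannot exceed size. ∎

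### B.6 Proposition 1

If $\Lambda<\prod_kL_k$, Test 3 is valid and consistent, by Theorem 3(c) and the calculation in B.5.

Suppose $\Lambda\ge\prod_kL_k$, and put $x_k=m_k/\beta_k\in(0,1)$. For $B\subseteq[K]$, let

$$
\pi(B)=\frac1{\Lambda-1}\Big\{\Lambda\prod_{k\in B}x_k\prod_{k\notin B}(1-x_k)-\prod_{k\in B}(-x_k)\prod_{k\notin B}(1+x_k)\Big\}.
$$

These numbers are nonnegative because $L_k=(1+x_k)/(1-x_k)$. For every $A\subseteq[K]$,

$$
\sum_{B\supseteq A}\pi(B)=\frac{\Lambda-(-1)^{|A|}}{\Lambda-1}\prod_{k\in A}x_k .
$$

Taking $A=\emptyset$ shows that $\pi$ is a probability distribution.

For each pair, independently draw the magnitudes as under $F$, a fair sign $d_i$, and $B_i\sim\pi$. Set $\lambda=\log\Lambda$ and $\delta_{ik}=\mathbb I\{k\in B_i\}\log\Delta_k$. The sign $\xi_i=V_id_i$ has mean $a$ and is independent of the fair sign $V_i$. For $A\subseteq J_i$, conditionally on $V_i$ and the magnitudes,

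$$
E\prod_{k\in A}S_{ik}=E(\xi_i^{|A|})\,P(A\subseteq B_i)\prod_{k\in A}\beta_k=\prod_{k\in A}m_k .
$$

These moments determine the law of the signs. So this null model produces exactly $F^I$, and no valid test has power above $\alpha$. ∎

### B.7 Theorem 6

Write $\mathrm{KL}$ for Kullback-Leibler divergence.

*Upper bounds.* We use the standard likelihood ratio argument (Raghavachari, 1970). Let $F_0$ be either null law constructed in B.4 and B.5. Choose $\mathrm{KL}(F\|F_0)<t<b/2$. Every valid $p$-value satisfies

$$
P_F(\mathsf p_I\le e^{-Ib/2})\le P_F(dF^I/dF_0^I>e^{It})+e^{It-Ib/2}\to0 .
$$

Thus $b_r^*(\Lambda)\le2\mathrm{KL}(F\|F_0)$ whenever $F_0$ is allowed by the model. For $F_0=F_\Lambda$, Lemma S1 gives $2\mathrm{KL}(F\|F_\Lambda)=\{\sigma^2+o(1)\}/\Lambda^2$. For $r\ge K$ and $\Lambda\ge\prod_kL_k$, we may take $F_0=F$.

*Lower bounds.* We adapt the multinomial test of Hoeffding (1965). Let $\mathcal N_J$ be the closure of the set of all laws $\overline P_J$ allowed by the model, over all sample sizes. Put

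$$
G=\sum_JI_J\min_{P\in\mathcal N_J}\mathrm{KL}(\widehat P_J\|P),
$$

summing over nonempty strata with $|J|\ge2$.

Fix a possible value $T$ of $\widehat P_J$. Under the null, independence and the arithmetic-geometric mean inequality give

$$
E\prod_{i:J_i=J}\frac{T(S_i)}{\overline P_J(S_i)}\le1 .
$$

On the event $\widehat P_J=T$, the product equals $\exp\{I_J\mathrm{KL}(T\|\overline P_J)\}$. There are at most $(I+1)^{2^{|J|}}$ possible values $T$, and the strata are independent. Hence $Ee^G\le(I+1)^{3^K}$, so $\min\{1,(I+1)^{3^K}e^{-G}\}$ is a valid $p$-value.

Compactness of $\mathcal N_J$ and lower semicontinuity of $\mathrm{KL}$ now give

$$
b_r^*(\Lambda)\ge2\sum_{|J|\ge2}P_F(J_i=J)\min_{P\in\mathcal N_J}\mathrm{KL}(Q_J\|P). \tag{8}
$$

Let $P$ attain the minimum for stratum $J$. For large $\Lambda$, the set $\mathcal N_J$ contains the law (2), so the minimum is $O(\Lambda^{-2})$. Pinsker's inequality gives $P-Q_J=O(\Lambda^{-1})$, and therefore

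$$
2\mathrm{KL}(Q_J\|P)=\{1+o(1)\}\sum_s\frac{\{P(s)-Q_J(s)\}^2}{Q_J(s)} . \tag{9}
$$

If $r=1$, Theorem 1 and Lemma S1(a) and (d) yield

$$
0\ge\frac{\Psi_\Lambda(P)}{\gamma_J}=\frac{\sigma_J^2}{\Lambda}-\sum_sh(s)\{P(s)-Q_J(s)\}+o(\Lambda^{-1}).
$$

By the Cauchy-Schwarz inequality and Lemma S1(b), the right side of (9) is at least $\{\sigma_J^2-o(1)\}/\Lambda^2$. Substituting in (8) gives $\liminf\Lambda^2b_1^*(\Lambda)\ge\sigma^2$.

If $1<r<K$, take $J=[K]$. For large $\Lambda$, the minimizer $P$ has full support, so Theorem 2 extends to it by continuity. It shows that $\Lambda\max_s|\log\{P(s)/Q_J(s)\}|$ is bounded away from zero. By (8) and (9), so is $\Lambda^2b_r^*(\Lambda)$. ∎

### B.8 Proposition 2

We have $\widehat P\to P$ almost surely. If $P$ violates (3), Lemma S1(a) gives $\Psi_\Lambda(P)>0$. The numerator $\sqrt I\,\Psi_\Lambda(\widehat P)$ of $D_\Lambda$ then diverges, while the denominator is bounded.

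For Test 2, $\zeta\to0$, so $(\widehat\ell,\widehat\varepsilon)\to(\ell,\varepsilon)$ almost surely. Failure of (4) is a strict inequality between continuous functions, so it holds for the estimates eventually. ∎
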